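# Fixed point sets of generalized asymptotically quasi-ϕ-nonexpansive mappings, with and without closedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in a smooth and strictly convex Banach space, all closed generalized asymptotically quasi-ϕ-nonexpansive mappings have convex fixed point sets if and only if the space is locally uniformly convex. We also find the exact condition for continuous mappings and for closed asymptotically regular ones. If the space is uniformly smooth as well, both conditions reduce to the Kadec-Klee property, and without it the monotone projection algorithm of Wu and Sun can stall at a non-solution. We then drop closedness, assuming that the space is reflexive and that it and its dual have the Kadec-Klee property. A nonempty set is then the fixed point set of a generalized asymptotically quasi-ϕ-nonexpansive self-mapping of the whole space exactly when it contains the interior of its closed convex hull.

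**MSC:** 47H09; 47H10; 46B20; 47J25

**Keywords:** generalized asymptotically quasi-ϕ-nonexpansive mapping; fixed point set; local uniform convexity; Kadec-Klee property

## 1 Introduction and preliminaries

Throughout, $E$ is a smooth and strictly convex real Banach space. Reflexivity is assumed only where stated. The normalized duality mapping $J:E\to E^*$ is single-valued, homogeneous and norm-to-weak$^*$ continuous. Hence
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
is jointly continuous. It satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$, vanishes only for $x=y$, and obeys
$$\phi(p,y)-\phi(p,x)=\phi(x,y)-2\langle p-x,Jy-Jx\rangle. \tag{1.1}$$
If $E$ is reflexive, then $J$ is bijective. In that case Alber's generalized projection $\Pi_K$ onto a nonempty closed convex set $K$ satisfies $\phi(p,\Pi_Ky)\le\phi(p,y)$ for all $p\in K$ [2].

Call a sequence $\{y_n\}$ *flat at $x$* if $\|y_n\|\to\|x\|$ and $\|x+y_n\|\to2\|x\|$. We use three geometric properties.

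- $E$ is *locally uniformly convex* if, for every $x$, each sequence that is flat at $x$ converges to $x$.
- $E$ has *property* (R) if, for every $x$, each sequence that is flat at $x$ and satisfies $\|y_{n+1}-y_n\|\to0$ has a subsequence converging to $x$.
- $E$ has the *Kadec-Klee property* if $y_n\rightharpoonup x$ and $\|y_n\|\to\|x\|$ imply $y_n\to x$.

Property (R) is introduced here. A continuous path $\gamma:[1,\infty)\to E$ can be sampled at times tending to infinity with steps tending to zero in norm. So under (R), a path that is flat at $x$ as $s\to\infty$ satisfies $\gamma(s_k)\to x$ for some $s_k\to\infty$.

Let $C\subset E$ be nonempty, closed and convex, and let $T:C\to C$ have fixed point set $F(T)$. The mapping $T$ is *closed* if its graph is closed. It is *asymptotically regular* if $\|T^{n+1}y-T^ny\|\to0$ uniformly on bounded sets. It is *generalized asymptotically quasi-ϕ-nonexpansive* if $F(T)\ne\emptyset$ and, for some nonnegative null sequences $\{\mu_n\}$ and $\{\xi_n\}$,
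$$\phi(p,T^ny)\le(1+\mu_n)\phi(p,y)+\xi_n,\qquad p\in F(T),\ y\in C,\ n\ge1. \tag{1.2}$$
It is *asymptotically quasi-ϕ-nonexpansive* if one can take $\xi_n\equiv0$. We abbreviate these two classes as GAQ and AQ.

**Remark 1.1** Projection methods for these mappings depend on $F(T)$ being closed and convex. For $\mu_n\equiv\xi_n\equiv0$, this follows from the argument of Matsushita and Takahashi [3], which parallels Dotson's theorem [4]. The asymptotic case goes back to Goebel and Kirk [5] for asymptotically nonexpansive mappings in uniformly convex spaces. Closed AQ mappings were treated in [6, 7]. Closed GAQ mappings were treated in [8], in uniformly smooth and strictly convex spaces with the Kadec-Klee property. Work on related classes, such as [9], uses reflexive spaces in which both $E$ and $E^*$ have that property. All these conditions are sufficient ones.

**Remark 1.2** Wu and Sun [1] state the convexity result without assuming that $T$ is closed (their Lemma 1.7). They also describe their framework without mentioning the Kadec-Klee property (their Remark 2.5). Their convergence theorem assumes both, and nothing below contradicts it. The lemma, however, needs an extra hypothesis. On $\mathbb R$, put $Ty=y$ for $y<0$, $T0=1$, and $Ty=y/2$ for $y>0$. This mapping is GAQ, and $F(T)=(-\infty,0)$.

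These two omissions suggest the question studied here: what can $F(T)$ look like when either hypothesis is removed? Theorems 2.1 and 2.2 identify the spaces in which convexity holds. Theorem 2.6 identifies the sets that occur without closedness.

We first collect four lemmas. The first two are elementary; see [10] for related comparisons between Bregman distances and uniform convexity.

**Lemma 1.3** *Let $x,h\in E$ and $\{y_n\}\subset E$.*

1. *If $\phi(x,y_n)\to0$ or $\phi(y_n,x)\to0$, then $\{y_n\}$ is flat at $x$.*
2. *If $\{y_n\}$ is flat at $x$, then $\phi(x,\frac{x+y_n}2)\to0$, and $x$ is the only possible norm cluster point of $\{y_n\}$.*
3. *On $[0,1]$, the function $\lambda\mapsto\phi(x,x+\lambda h)$ is nondecreasing and at most $4\lambda\|h\|(\|x\|+\|h\|)$.*

*Proof* (1) In both cases $\|y_n\|\to\|x\|$. Moreover, $\langle x+y_n,Jy_n\rangle$ in the first case, and $\langle x+y_n,Jx\rangle$ in the second, tends to $2\|x\|^2$.

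(2) For $z_n=(x+y_n)/2$ we have
$$\phi(x,z_n)+\phi(y_n,z_n)=\|x\|^2+\|y_n\|^2-2\|z_n\|^2\to0.$$
A cluster point $y$ therefore satisfies $\phi(x,(x+y)/2)=0$, so $y=x$.

(3) The function $\psi(\lambda)=\|x+\lambda h\|^2$ is convex, with $\psi'(\lambda)=2\langle h,J(x+\lambda h)\rangle$, and
$$\phi(x,x+\lambda h)=\psi(0)-\psi(\lambda)+\lambda\psi'(\lambda).$$
By convexity, the increment of this expression from $\lambda$ to $\nu>\lambda$ is at least $\lambda(\psi'(\nu)-\psi'(\lambda))\ge0$. Its value is at most $\lambda(\psi'(\lambda)-\psi'(0))$, which gives the bound. □

**Lemma 1.4** *Local uniform convexity implies* (R)*, and* (R) *implies the Kadec-Klee property. If $E$ is reflexive and both $E$ and $E^*$ have the Kadec-Klee property, then $E$ is locally uniformly convex and $J$ is a homeomorphism.*

*Proof* The first implication is immediate. Suppose that $h_n\rightharpoonup0$, $\inf\|h_n\|>0$ and $\|x+h_n\|\to\|x\|$. By the Bessaga-Pełczyński selection principle [11], we may assume that $\{h_n\}$ is a basic sequence. The polygonal path $h(s)$ through $h_1,h_2,\dots$ then stays away from $0$ in norm and tends weakly to $0$. By convexity and weak lower semicontinuity of the norm, $x+h(s)$ is flat at $x$. Thus (R) fails.

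For the last assertion, let $\phi(x,y_n)\to0$. Then $\|Jy_n\|\to\|x\|$ and $\langle x,Jy_n\rangle\to\|x\|^2$. By smoothness, $Jx$ is the only weak cluster point of $\{Jy_n\}$, and hence $Jy_n\to Jx$.

Next let $Jy_n\to Jx$. Then $\|y_n\|\to\|x\|$ and $\langle y_n,Jx\rangle\to\|x\|^2$. By strict convexity $y_n\rightharpoonup x$, and hence $y_n\to x$.

Since $\phi$ is continuous, the three statements $\phi(x,y_n)\to0$, $Jy_n\to Jx$ and $y_n\to x$ are equivalent. Now apply Lemma 1.3(2). □

**Lemma 1.5** *Let $T:C\to C$ be GAQ, and put $K=\overline{\operatorname{conv}}\,F(T)$.*

1. *For $z\in K$ and every nonempty bounded $B\subset C$,*
$$\limsup_{n\to\infty}\ \sup_{v\in B}\,\bigl[\phi(z,T^nv)-\phi(z,v)\bigr]\le0.$$
*In particular, $\phi(z,T^nz)\to0$.*
2. *If $E$ is locally uniformly convex, then $T^nz\to z$ for $z\in K$. If also $z\notin F(T)$, then $T^mz\notin K$ for all $m\ge1$.*

*Proof* (1) By (1.2), the set $\{T^nv:n\ge1,\ v\in B\}$ is bounded. By (1.1), the brackets are affine in $z$ with uniformly bounded slopes. So the left side is a continuous convex function of $z$. It is nonpositive on $F(T)$, and hence on $K$.

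(2) Convergence follows from (1) and Lemma 1.3(1). If $T^mz\in K$, then $\{T^{n+m}z\}_n$ converges both to $z$ and to $T^mz$. Thus $T^mz=z$, and $Tz=T^{km+1}z\to z$ as $k\to\infty$. □

**Lemma 1.6** [12, Theorems 7.9 and 7.10] *Let $X$ and $W$ be Polish spaces, with $W$ not σ-compact. Then there is a continuous bijection from a closed subset of $W$ onto $X$.*

Indeed, $X$ is a continuous bijective image of a closed subset of $\mathbb N^{\mathbb N}$, and $W$ contains a closed copy of $\mathbb N^{\mathbb N}$.

## 2 Main results

The first two constructions use the same coordinates. Given a unit vector $x$, put
$$t(y)=\langle x,Jy\rangle,\qquad e(y)=\|y\|^2-t(y)^2\ge0.$$
These functions are continuous. For $a\in\mathbb R$ they satisfy $t(ay)=at(y)$, $e(ay)=a^2e(y)$ and
$$\phi(ax,y)=(a-t(y))^2+e(y). \tag{2.1}$$
In particular, $e(y)=0$ exactly when $y\in\mathbb Rx$. For $A\subset\mathbb R$ we write $Ax=\{ax:a\in A\}$.

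**Theorem 2.1** *For a smooth and strictly convex Banach space $E$, the following are equivalent.*

(a) *$E$ is locally uniformly convex.*

(b) *Every closed GAQ self-mapping of a closed convex subset of $E$ has a closed convex fixed point set.*

(c) *No closed AQ self-mapping of a closed convex subset of $E$ has exactly two fixed points.*

*If* (a) *fails, there are a closed subspace $C$ and a unit vector $x\in C$ such that, for every closed $A\subset\mathbb R$ containing $0$, the set $Ax$ is the fixed point set of a closed AQ mapping $T:C\to C$.*

*Proof* Assume (a), and let $z\in\overline{\operatorname{conv}}\,F(T)$. Lemma 1.5 gives $T^nz\to z$ and $T(T^nz)\to z$, so closedness gives $Tz=z$. This proves (b), which implies (c). It remains to prove the final assertion, since $A=\{0,1\}$ then contradicts (c).

*Step 1. Choice of target sets.* As (a) fails, some sequence $\{y_j\}$ is flat at a unit vector $x$ and satisfies $\inf\|y_j-x\|>0$. By Lemma 1.3(2) and (2.1), the unit vectors $z_j=(x+y_j)/\|x+y_j\|$ have no convergent subsequence, while $t(z_j)\to1$ and $e(z_j)\to0$. Passing to a subsequence, we obtain $\delta>0$ with
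$$\|z_i-z_j\|\ge3\delta\ \ (i\ne j),\qquad t(z_j)>\tfrac12,\qquad 0<e(z_j)<2^{-j}.$$

Let $C$ be the closed span of $x$ and the $z_j$. It is separable and infinite-dimensional. Choose $\delta_j\in(0,\delta]$ so that $t>\frac12$ and $0<e<2^{-j}$ on
$$W_j=\{w\in C:\|w\|=1,\ \|w-z_j\|\le\delta_j\}.$$
The cone over $W_j$ has interior points in $C$. By Baire's theorem, $W_j$ is therefore not σ-compact.

*Step 2. Definition of $T$.* The set $U=\{y\in C:t(y)\ne0,\ y\notin Ax\}$ is open in $C$. Define a positive function on it by
$$b(y)=\begin{cases}e(y),&y\in U\setminus\mathbb Rx,\\ \operatorname{dist}(t(y),A)^2,&y\in U\cap\mathbb Rx.\end{cases}$$
Let $X_j$ consist of those $y\in U$ for which $j$ is the least positive integer with $8t(y)^22^{-j}\le b(y)$. Since $b$ is continuous on each of its two pieces, $X_j$ is a union of two $G_\delta$ sets. Hence it is Polish.

Lemma 1.6 provides closed sets $D_j\subset W_j$ and continuous bijections $D_j\to X_j$. The $D_j$ are at least $\delta$ apart. Thus $D=\bigcup_jD_j$ is closed, and the bijections combine into a continuous bijection $\beta:D\to U$. Put
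$$Ty=\frac{t(y)}{t(w)}\,w\quad\text{if }y=\beta(w)\in U,\qquad Ty=t(y)x\quad\text{if }y\in C\setminus U.$$

*Step 3. $T$ is AQ and $F(T)=Ax$.* We always have $t(Ty)=t(y)$. For $y\in X_j$,
$$0<e(Ty)\le4t(y)^22^{-j}\le b(y)/2.$$
So $T$ maps $U$ into $U\setminus\mathbb Rx$, where it at least halves $e$. Consequently $T$ has no fixed point in $U$, and $e(T^ny)\le2^{-n}b(y)$ there. Outside $U$ we have $t(y)\in A$ and $T^ny=t(y)x$. It follows that $F(T)=Ax$.

For $a\in A$ and $y\in U$, (2.1) gives $b(y)\le\phi(ax,y)$. Using (2.1) again,
$$\phi(ax,T^ny)\le(1+2^{-n})\phi(ax,y),\qquad y\in C.$$

*Step 4. $T$ is closed.* Let $v_k\to y$ and $Tv_k\to v$. If $t(y)=0$, then $\|Tv_k\|\le2|t(v_k)|\to0$, so $v=0=Ty$.

Suppose that $t(y)\ne0$. If infinitely many $v_k$ lie in $Ax$, then $y\in Ax$ and $v=y=Ty$. Otherwise $v_k=\beta(w_k)$ for large $k$. Since $t(v)=t(y)$, we have $v\ne0$. Hence
$$w_k=\operatorname{sign}(t(y))\,Tv_k/\|Tv_k\|$$
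converges to some $w\in D$. Continuity of $\beta$ gives $y=\beta(w)$, and so $Ty=t(y)w/t(w)=v$. □

The mappings in [1, Theorem 2.1] are asymptotically regular as well as closed. The next theorem treats that class, together with continuous mappings. Its construction adapts Klee's idea [13] of shifting along a closed ray.

**Theorem 2.2** *For a smooth and strictly convex Banach space $E$, the following are equivalent.*

(a) *$E$ has property* (R).

(b) *Every closed, asymptotically regular GAQ self-mapping of a closed convex subset of $E$ has a closed convex fixed point set.*

(c) *Every continuous GAQ self-mapping of a closed convex subset of $E$ has a closed convex fixed point set.*

*If* (a) *fails, there is a unit vector $x$ such that, for every closed $A\subset\mathbb R$ containing $0$, the set $Ax$ is the fixed point set of a continuous, asymptotically regular AQ mapping $T:E\to E$.*

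*Proof* *Step 1.* (a) *implies* (b) *and* (c). Let $z\in\overline{\operatorname{conv}}\,F(T)$. By Lemmas 1.5 and 1.3, the sequence $\{T^nz\}$ is flat at $z$. In case (b), property (R) gives a subsequence with $T^{n_k}z\to z$. Then $T^{n_k+1}z\to z$ too, and closedness gives $Tz=z$.

In case (c), consider for $n=1,2,4,8,\dots$ the paths
$$\gamma_n(\lambda)=T^n\bigl(z+\lambda(T^nz-z)\bigr),\qquad0\le\lambda\le1.$$
The path $\gamma_n$ joins $T^nz$ to $T^{2n}z$, so these paths concatenate into a continuous path $\gamma:[1,\infty)\to C$. By Lemma 1.3(3), $\phi(z,\cdot)\le\phi(z,T^nz)$ on the segment $[z,T^nz]$. Applying Lemma 1.5(1) to the union of these segments gives
$$\phi(z,\gamma(s))\to0,\qquad\phi(z,T\gamma(s))\to0\qquad(s\to\infty).$$
By (R), $\gamma(s_k)\to z$ for some $s_k\to\infty$. Continuity yields $\phi(z,Tz)=0$.

It remains to prove the final assertion, which contradicts both (b) and (c) when $A=\{0,1\}$.

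*Step 2. A ray.* If (R) fails, some sequence $\{y_n\}$ is flat at a unit vector $x$, has steps tending to zero, and has no convergent subsequence. In particular, $E$ is infinite-dimensional. After adding a null sequence, we may assume that $x,y_1,y_2,\dots$ are linearly independent.

Let $h:[1,\infty)\to E$ be affine between consecutive integers, with $h(n)=(y_n-x)/2$. Let $L\ge1$ bound both $\|h\|$ and the Lipschitz constant of $h$. Since $\|h(s)-h(\lfloor s\rfloor)\|\to0$, no sequence $h(s_k)$ with $s_k\to\infty$ converges. For the same reason, Lemma 1.3(2) gives
$$\varepsilon(s):=\sup_{s'\ge s}\phi(x,x+h(s'))\to0.$$
Discarding initial terms, assume that $\varepsilon(1)\le\frac14$. For $w=x+\lambda h(s)$ with $0\le\lambda\le1$, (2.1) and Lemma 1.3(3) give
$$(1-t(w))^2+e(w)\le\min\{\varepsilon(s),8L^2\lambda\}\le3L\sqrt{\lambda\varepsilon(s)}. \tag{2.2}$$
In particular, $t(w)\ge\frac12$.

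*Step 3. A surface.* Put $d(\tau)=\operatorname{dist}(\tau,A)$, so that $d(\tau)\le|\tau|$. For $\tau\in\mathbb R\setminus A$ and $s\ge1$, define
$$w(\tau,s)=x+\Bigl(\frac{d(\tau)}{1+|\tau|}\Bigr)^4h(s),\qquad Y(\tau,s)=\frac{\tau\,w(\tau,s)}{t(w(\tau,s))}.$$
From (2.2) we get
$$t(Y)=\tau,\qquad e(Y)\le12L\sqrt{\varepsilon(s)}\,d(\tau)^2,\qquad\|Y-\tau w\|\le4L|\tau|\sqrt{\varepsilon(s)}. \tag{2.3}$$

The map $Y$ is continuous, with values in the open set $U=\{y\in E:t(y)\notin A\}$. It is injective, because $t(Y)$ determines $\tau\ne0$ and linear independence then determines $s$.

Suppose that $Y(\tau_k,s_k)\to y\in U$. Then $\tau_k\to t(y)\notin A$. If $s_k\to\infty$ along a subsequence, (2.3) would make $w(\tau_k,s_k)$, and hence $h(s_k)$, converge along it. Thus $\{s_k\}$ is bounded, and it converges by continuity and injectivity of $Y$.

So $Y$ is a homeomorphism onto a relatively closed subset of $U$. Tietze's theorem provides a continuous $\sigma:U\to[1,\infty)$ with $\sigma(Y(\tau,s))=s$.

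*Step 4. The mapping.* Define
$$Ty=Y\bigl(t(y),\sqrt{\sigma(y)^2+1}\bigr)\quad(y\in U),\qquad Ty=t(y)x\quad(y\notin U).$$
As $\tau\to a\in A$, we have $w(\tau,s)\to x$, and hence $Y(\tau,s)\to ax$, uniformly in $s$. Thus $T$ is continuous on $E$. Its iterates are
$$T^ny=Y\bigl(t(y),\sqrt{\sigma(y)^2+n}\bigr)\quad(y\in U),\qquad T^ny=t(y)x\quad(y\notin U).$$
Since $\sigma(Ty)>\sigma(y)$ on $U$, we have $F(T)=Ax$.

Write $\eta_n=\sqrt{\varepsilon(\sqrt n)}$. For $a\in A$, (2.1) and (2.3) give
$$\phi(ax,T^ny)\le(1+12L\eta_n)(a-t(y))^2\le(1+12L\eta_n)\phi(ax,y).$$
Finally, (2.3) and the Lipschitz bound for $h$ give
$$\|T^{n+1}y-T^ny\|\le L\|y\|\,(n^{-1/2}+8\eta_n).$$
Hence $T$ is AQ and asymptotically regular. □

**Corollary 2.3** *Let $E$ be uniformly smooth and strictly convex. All closed GAQ mappings on closed convex subsets of $E$ have convex fixed point sets if and only if $E$ has the Kadec-Klee property. If it does not, there are data satisfying every other hypothesis of* [1, Theorem 2.1] *for which that algorithm remains forever at a non-solution.*

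*Proof* The space $E$ is reflexive and $E^*$ is uniformly convex. So the three properties in Lemma 1.4 coincide, and the first assertion follows from Theorem 2.1.

If they fail, take $T$ from Theorem 2.2 with $F(T)=\{0,x\}$. Use this single mapping, weights $\frac12$, and one equilibrium problem with zero data. The algorithm of [1] becomes $C_1=E$ and
$$\begin{cases}x_n=\Pi_{C_n}x_0,\\ u_n=J^{-1}\bigl(\tfrac12Jx_n+\tfrac12JT^nx_n\bigr),\\ C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)+\mu_nM_n\},\end{cases}$$
where $M_n=\max_{p\in F(T)}\phi(p,x_n)$. Convexity of the squared dual norm gives $\phi(p,u_n)\le\frac12\phi(p,x_n)+\frac12\phi(p,T^nx_n)$. So every $C_n$ contains $0$ and $x$. By (1.1), $C_n$ is convex and thus contains $x/2$. Starting from $x_0=x/2$, we obtain $x_n=x/2\notin F(T)$ for all $n$. □

**Remark 2.4** Such spaces exist. Let $\nu$ be the norm on $\mathbb R^2$ whose unit ball is $[-1,1]^2$ with half-discs attached above and below. For $y=(y_1,y')\in\ell^2$, put
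$$\|y\|^2=\nu(y_1,\|y'\|_2)^2+\sum_n2^{-n}y_n^2.$$
This equivalent norm is uniformly smooth and strictly convex. The unit vector basis satisfies $e_1+e_n\rightharpoonup e_1$ and $\|e_1+e_n\|\to\|e_1\|$.

We now keep the geometry and drop closedness. For the rest of the paper, $E$ is reflexive, smooth and strictly convex, and both $E$ and $E^*$ have the Kadec-Klee property. This includes all spaces in [1, Theorem 2.1].

Given a nonempty $S\subset C$, put $K=\overline{\operatorname{conv}}\,S$. Say that $y\in C\setminus K$ *covers* $x\in K$ if
$$\phi(p,x)\le\phi(p,y)\qquad\text{for all }p\in K.$$
The next result makes systematic the familiar device, seen in Remark 1.2, of replacing a fixed point by an orbit converging to it.

**Proposition 2.5** *The set $S$ is the fixed point set of a GAQ mapping $T:C\to C$ if and only if there are pairwise disjoint sets $O(x)$, $x\in K\setminus S$, such that every point of $O(x)$ covers $x$ and $x\in\overline{O(x)}$.*

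*In that case $T$ can be chosen asymptotically regular, with any prescribed positive null sequences $\{\mu_n\}$ and $\{\xi_n\}$. If $S$ is closed, one can instead take $\xi_n\equiv0$.*

*Proof* Suppose that $S=F(T)$, and put $O(x)=\{T^mx:m\ge1\}$. By Lemmas 1.4 and 1.5, this orbit avoids $K$ and converges to $x$. Orbits of different points are therefore disjoint. For $y\in O(x)$ and $p\in K$, Lemma 1.5(1) gives $\phi(p,x)=\lim_n\phi(p,T^ny)\le\phi(p,y)$.

Conversely, suppose that the sets $O(x)$ exist. For $x\in K\setminus S$ and each $n$,
$$\inf_{p\in S}\frac{\mu_n\phi(p,x)+\xi_n}{1+\|p-x\|}>0,$$
because $\phi(p,x)$ grows quadratically in $\|p\|$. This remains true for closed $S$ and $\xi_n=0$, since Lemmas 1.3 and 1.4 then give $\inf_{p\in S}\phi(p,x)>0$. By (1.1),
$$\phi(p,y)-\phi(p,x)\le\bigl(\phi(x,y)+2\|Jy-Jx\|\bigr)(1+\|p-x\|),$$
and the first factor tends to zero as $y\to x$. We can thus choose distinct points $y_m(x)\in O(x)$, $m\ge1$, with $\|y_m(x)-x\|\le1/m$ and
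$$\phi(p,y_m(x))\le(1+\mu_n)\phi(p,x)+\xi_n,\qquad p\in S,\ n\le m. \tag{2.4}$$

On the chosen points, put $Ry_m(x)=x$ and $Ty_m(x)=y_{m+1}(x)$. For every other $y\in C$, put $Ry=\Pi_Ky$ and
$$Ty=\begin{cases}Ry,&Ry\in S,\\ y_1(Ry),&Ry\notin S.\end{cases}$$
Then $F(T)=S$, and $\phi(p,Ry)\le\phi(p,y)$ for all $p\in K$ and $y\in C$. Each $T^ny$ is either $Ry$ or $y_m(Ry)$ with $m\ge n$. So (2.4) gives (1.2), and the bound $\|T^ny-Ry\|\le1/n$ gives asymptotic regularity. □

**Theorem 2.6** *Let $E$ be reflexive, smooth and strictly convex, and let $E$ and $E^*$ have the Kadec-Klee property. Let $C\subset E$ be closed and convex, let $\emptyset\ne S\subset C$, and put $K=\overline{\operatorname{conv}}\,S$. Assume that $K\setminus S\subset\operatorname{int}C$, as is automatic for $C=E$.*

1. *$S$ is the fixed point set of a GAQ self-mapping of $C$ if and only if $\operatorname{int}K\subset S$.*
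2. *$S$ is the fixed point set of an AQ self-mapping of $C$ if and only if $S$ is closed and $\operatorname{int}K\subset S$.*

*In both cases the mapping can be chosen asymptotically regular.*

*Proof* *Step 1. Necessity.* By Proposition 2.5, each point of $K\setminus S$ is a limit of points outside $K$. Hence $\operatorname{int}K\subset S$. If $T$ is AQ and $p_k\in F(T)$ converge to $p$, then
$$\phi(p_k,Tp)\le(1+\mu_1)\phi(p_k,p)\to0.$$
Thus $\phi(p,Tp)=0$, and $F(T)$ is closed.

For sufficiency, it is enough to construct the sets $O(x)$. We may assume that $K\setminus S\ne\emptyset$, so $K\ne E$. The convex cone
$$B=\Bigl\{f\in E^*:\sup_{p\in K}\langle p,f\rangle<\infty\Bigr\}$$
is then nonzero. It has the same uncountable cardinality $\kappa$ as the linear space $V=B-B$.

*Step 2. Every neighborhood of $x\in K\setminus S$ contains $\kappa$ points $y$ that cover $x$ and satisfy $Jy\in Jx+V$.* Put
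$$H(f)=\sup_{p\in K}\langle p-x,f\rangle,\qquad q(f)=\phi\bigl(x,J^{-1}(Jx+f)\bigr).$$
Fix $\delta>0$. By Lemmas 1.3 and 1.4, $q(f_k)\to0$ implies $f_k\to0$. Hence $c=\inf_{\|f\|=\delta}q(f)$ is positive.

Since $x\notin\operatorname{int}K$, there is $z\notin K$ with $\|z-x\|<c/(2\delta)$. Separating $z$ from $K$ gives $f_0$ of norm $\delta$ with $H(f_0)\le\langle z-x,f_0\rangle<c/2$. So $f_0$ belongs to
$$G=\{f\in B:\|f\|<2\delta,\ 2H(f)<q(f)\}.$$
The function $H$ is sublinear and finite on $B$, and $q$ is continuous. Thus, for each $g\in B$, we have $f_0+g/n\in G$ for large $n$. It follows that $B\subset\bigcup_nn(G-f_0)$, and therefore $|G|=\kappa$.

For $f\in G$ and $y=J^{-1}(Jx+f)$, (1.1) gives $\phi(p,x)<\phi(p,y)$ for all $p\in K$. This forces $y\notin K$, since otherwise we could take $p=y$. For small $\delta$, continuity of $J^{-1}$ places all these points in $C$ and in the given neighborhood.

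*Step 3. Disjoint choices.* Partition $K\setminus S$ according to the coset $Jx+V$. Each class has at most $\kappa$ elements. Within a class, well-order the pairs $(x,m)$, $m\ge1$, so that each pair has fewer than $\kappa$ predecessors.

By Step 2, we can recursively assign to $(x,m)$ an unused point $y$ covering $x$, with $\|y-x\|<1/m$ and $Jy\in Jx+V$. The coset condition ensures that points chosen for different classes are different. Let $O(x)$ consist of the points assigned to the pairs $(x,m)$, and apply Proposition 2.5. □

**Corollary 2.7** *Let $E$ be as in Theorem 2.6 and infinite-dimensional. Every nonempty compact subset of $E$ is the fixed point set of an asymptotically regular AQ self-mapping of $E$. Every nonempty subset of a compact set is the fixed point set of an asymptotically regular GAQ self-mapping of $E$.*

*Proof* The closed convex hull of such a set is compact, so it has empty interior. □

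The hypothesis $K\setminus S\subset\operatorname{int}C$ cannot be omitted. On the boundary of $C$, the answer can depend on how many points are missing.

**Example 2.8** In Euclidean $\mathbb R^3$, let $\Gamma$ be a closed arc of length $\pi/3$ on the equator of the unit sphere, and put $K=\operatorname{conv}(\{0\}\cup\Gamma)$. For $k\ge2$, let $c_k=1-1/k$ and let $\Gamma_k$ be a finite $\frac1{2k}$-net in $\Gamma$. Put
$$P=\bigl\{c_kv+\sqrt{1-c_k^2}\,(0,0,1):k\ge2,\ v\in\Gamma_k\bigr\},\qquad C=\operatorname{conv}(\{0\}\cup\Gamma\cup P).$$
The set $C$ is compact. We claim that, *for $Z\subset\Gamma$, the set $K\setminus Z$ is the fixed point set of a GAQ self-mapping of $C$ if and only if $Z$ is at most countable.*

The closed convex hull of $K\setminus Z$ is $K$. If $y$ covers $x\in\Gamma$, taking $p=0$ gives $\|y\|\ge1$. The only such points of $C\setminus K$ lie in the countable set $P$. Proposition 2.5 now gives necessity.

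Conversely, let $x\in\Gamma$ and $k\ge2$. Choose $v\in\Gamma_k$ within $\frac1{2k}$ of $x$, and let $y_k(x)$ be the corresponding point of $P$. For $p\in\Gamma$ we have $\langle p,x\rangle\ge\frac12$, so
$$\langle p,y_k(x)\rangle\le c_k\langle p,x\rangle+\tfrac1{2k}\le\langle p,x\rangle.$$
The inequality $\langle p,y_k(x)\rangle\le\langle p,x\rangle$ extends to all $p\in K$. Since both $x$ and $y_k(x)$ are unit vectors, $y_k(x)$ covers $x$. Also, $y_k(x)\to x$. If $Z$ is countable, assign disjoint infinite sets of indices $k$ to its points and apply Proposition 2.5.

**Remark 2.9** Theorem 2.1 extends the convexity results of [6–8] to all smooth locally uniformly convex spaces, reflexive or not, and shows that no further extension is possible among smooth and strictly convex spaces. Theorem 2.6 gives the exact replacement for [1, Lemma 1.7] on the whole space. It also shows that the additive errors $\xi_n$ enlarge the family of fixed point sets precisely by allowing them to be nonclosed. We have not determined whether (R) is strictly weaker than local uniform convexity. By Lemma 1.4, the two agree in reflexive spaces whose duals have the Kadec-Klee property.

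## References

1. Wu, C, Sun, L: A monotone projection algorithm for fixed points of nonlinear operators. Fixed Point Theory Appl. **2013**, Article ID 318 (2013)
2. Alber, YI: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, AG (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type. Dekker, New York (1996)
3. Matsushita, S, Takahashi, W: A strong convergence theorem for relatively nonexpansive mappings in a Banach space. J. Approx. Theory **134**, 257-266 (2005)
4. Dotson, WG Jr: Fixed points of quasi-nonexpansive mappings. J. Aust. Math. Soc. **13**, 167-170 (1972)
5. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc. Am. Math. Soc. **35**, 171-174 (1972)
6. Qin, X, Cho, SY, Kang, SM: On hybrid projection methods for asymptotically quasi-ϕ-nonexpansive mappings. Appl. Math. Comput. **215**, 3874-3883 (2010)
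7. Zhou, H, Gao, G, Tan, B: Convergence theorems of a modified hybrid algorithm for a family of quasi-ϕ-asymptotically nonexpansive mappings. J. Appl. Math. Comput. **32**, 453-464 (2010)
8. Qin, X, Agarwal, RP, Cho, SY, Kang, SM: Convergence of algorithms for fixed points of generalized asymptotically quasi-ϕ-nonexpansive mappings with applications. Fixed Point Theory Appl. **2012**, Article ID 58 (2012)
9. Hao, Y: Some results on a modified Mann iterative scheme in a reflexive Banach space. Fixed Point Theory Appl. **2013**, Article ID 227 (2013)
10. Butnariu, D, Iusem, AN, Zălinescu, C: On uniform convexity, total convexity and convergence of the proximal point and outer Bregman projection algorithms in Banach spaces. J. Convex Anal. **10**, 35-61 (2003)
11. Bessaga, C, Pełczyński, A: On bases and unconditional convergence of series in Banach spaces. Stud. Math. **17**, 151-164 (1958)
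12. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
13. Klee, VL: Some topological properties of convex sets. Trans. Am. Math. Soc. **78**, 30-45 (1955)
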